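\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\km}{k\mbox{-}\min}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Med}{\operatorname{Med}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Limits of the quantile estimate\\ for medians of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Litvak and Tikhomirov compared the median of the $k$-th smallest of $n$
independent non-negative random variables with the $(k-1/2)/n$-quantile of their
averaged law, under a doubling condition on the odds of each distribution
function. We classify the weakenings of that condition which have the form
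$F(Kt)\ge F(t)+w(F(t))$ with $w\ge0$ Lipschitz and piecewise monotone. The
smallest median and the smallest quantile remain equivalent if and only if
$$w(u)\ge c\,u(1-u)\,\bigl|(2u-1)^2-b^{-2}\bigr|$$
for some $c>0$ and some $b\in\{3,5,7,\dots\}\cup\{\infty\}$.
For every other such $w$ we construct counterexamples.
\end{abstract}

\section{Introduction}

In this note we study how far one can relax the hypothesis of a theorem of
Litvak and Tikhomirov \cite{LT} on order statistics of independent random
variables with different laws. The answer turns out to be arithmetic.

Consider independent non-negative random variables $X_1,\dots,X_n$. Write $F_i$
for the cumulative distribution function (cdf) of $X_i$, put
$\bar F=\frac1n\sum_iF_i$, and let $\km_{i\le n}X_i$ be the $k$-th smallest of the
$X_i$. Suppose that, for some $K>1$, each $F=F_i$ satisfies
\begin{equation}\label{odds}
 \frac{F(Kt)}{1-F(Kt)}\ge\frac{2F(t)}{1-F(t)},\qquad t>0 .
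\end{equation}
It is proved in \cite{LT} that then, with $C=K^{13}$ and $q_{\bar F}$ the quantile
function of $\bar F$,
\begin{equation}\label{equiv}
 C^{-1}q_{\bar F}\Bigl(\frac{k-1/2}{n}\Bigr)\le\Med\Bigl(\km_{i\le n}X_i\Bigr)
 \le C\,q_{\bar F}\Bigl(\frac{k-1/2}{n}\Bigr).
\end{equation}
Throughout, we choose the smallest median and the smallest quantile.

Condition \eqref{odds} excludes slowly varying tails, as well as gaps in the support
that are long on the logarithmic scale. It is the special case
$w=w_*$, where $w_*(u):=u(1-u)/(1+u)$, of the condition
\begin{equation}\label{gauge}
 F(Kt)\ge F(t)+w(F(t)),\qquad t>0 .
\end{equation}
Our main result, Theorem~\ref{main}, says that for a Lipschitz, piecewise monotone
function $0\le w\le w_*$, condition \eqref{gauge} implies \eqref{equiv}, with $C$
depending only on $w$ and $K$, if and only if $w$ dominates a positive multiple of
one of the functions
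$$
 w_b(u):=u(1-u)\,\bigl|(2u-1)^2-b^{-2}\bigr|,\qquad
 b\in B:=\{3,5,7,\dots\}\cup\{\infty\}.
$$
Thus, among such conditions, there are countably many weakest ones, up to constants,
and no two of them are comparable. The cdf's may have arbitrarily long flat pieces
at the levels in any \emph{one} of the sets
$$
 \{\tfrac13,\tfrac23\},\quad\{\tfrac25,\tfrac35\},\quad\{\tfrac37,\tfrac47\},\quad
 \dots,\quad\{\tfrac12\},
$$
and at no other level in $(0,1)$. The function $w$ may vanish to second order at
$1/2$, but to no higher order. Near $0$ and $1$ its order cannot be changed at all.
Away from the level $1/2$, the necessity extends to every dilation invariant class of
laws that contains, say, an exponential law (Theorem~\ref{nec}).

For an illustration, take variables satisfying \eqref{odds} and replace some of them,
independently, by zero with a fixed probability $a\in(0,1)$. By
Corollary~\ref{cens}, estimate \eqref{equiv} survives exactly when $a=1/2$ or
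$1/|2a-1|$ is an odd integer. Some failures can be seen by hand. If $n=3$, $k=1$ and
the three variables vanish with probability $1/5$, then the quantile in
\eqref{equiv} is zero, while the minimum vanishes with probability $61/125<1/2$.
If $n=4$, $k=2$ and the probabilities of vanishing are
$\frac13,\frac25,\frac25,\frac25$, then the quantile is again zero, while the order
statistic vanishes with probability $62/125$. So $1/3$ and $2/5$ are allowed
separately, but not together.

The theorem of \cite{LT} was preceded by the comparison of Sen \cite{S} with
i.i.d.\ samples from $\bar F$, and by the bounds for expectations of Gordon, Litvak,
Sch\"utt and Werner \cite{GLSW}. Lata{\l}a and Strzelecka \cite{LS} obtained
estimates by the same quantile for centered log-concave vectors with uncorrelated
coordinates. There independence is relaxed, but the moduli of the coordinates still
satisfy \eqref{odds}. Xia \cite{X} proved additive deviation bounds around quantiles
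of $\bar F$. We are not aware of earlier necessary conditions for \eqref{equiv}.

Our proofs concern medians of sums of independent Bernoulli variables. The closest
results on that subject are those of Jogdeo and Samuels \cite{JS}, Kaas and Buhrman
\cite{KB} and Hamza \cite{Ha}. The counterexamples exploit the skewness term in
Esseen's expansion \cite{E}, which Janson \cite{J} used for another question on
binomial probabilities. If the success probabilities are close to $u$ and the
variance is large, the median of the sum jumps to $k$ when the mean is about
$k-\frac12+\frac{1-2u}{6}$, rather than $k-\frac12$. The levels of the long flat
pieces generate a subgroup of $\R/\Z$, and this subgroup has to avoid the interval
between the two thresholds.

\section{Notation and preliminaries}

All cdf's are those of non-negative random variables. We set
$q_F(r):=\min\{t\ge0:F(t)\ge r\}$, and the median is the quantile of order $1/2$.
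Some convention is needed here, since a flat piece at level $1/2$ produces an
interval of medians. We put $1/\infty=0$. The letters $c_1,c_2,\dots$ and
$C_0,C_1,\dots$ denote positive absolute constants.

For $C>1$, a class $\cF$ of cdf's is \emph{$C$-admissible} if \eqref{equiv} holds for
all $1\le k\le n$ and all $F_1,\dots,F_n\in\cF$. It is \emph{admissible} if this is
so for some $C$. It is \emph{dilation invariant} if together with $F$ it contains
$t\mapsto F(\lambda t)$ for all $\lambda>0$. By $\cF(w,K)$ we denote the dilation
invariant class of all cdf's satisfying \eqref{gauge}. Since $w_b\le2w_*$, each class
$\cF(w_b/2,K)$ contains all cdf's satisfying \eqref{odds}.

For $p\in[0,1]^n$ let $S_p$ be a sum of independent $0/1$ variables with means
$p_1,\dots,p_n$. Its distribution is log-concave on $\Z$, hence unimodal. Given an
integer $k$, define
$$
 x(p):=\sum_ip_i-k+\frac12,\qquad g(p):=\PP\{S_p\ge k\}-\frac12,
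$$
$$
 \sigma^2(p):=\sum_ip_i(1-p_i),\qquad s(p):=1+\sigma(p),
$$
and, when $\sigma(p)>0$,
$$
 \gamma(p):=\frac{1}{6\sigma^2(p)}\sum_ip_i(1-p_i)(1-2p_i).
$$
Inequalities between vectors are coordinatewise. The functions $x$ and $g$ are
non-decreasing, and affine in each coordinate. Both change sign under the
\emph{reflection} $p_i\mapsto1-p_i$, $k\mapsto n+1-k$. Also
$|\sigma^2(p)-\sigma^2(r)|\le\|p-r\|_1$, so $s$ changes by at most a bounded factor
over bounded $\ell_1$-distances.

Given cdf's $F_1,\dots,F_n$, write $p(t):=(F_1(t),\dots,F_n(t))$. The quantile in
\eqref{equiv} is at most $t$ exactly when $x(p(t))\ge0$, and the median is at most $t$
exactly when $g(p(t))\ge0$. Therefore \eqref{equiv} means that for all $t>0$
\begin{equation}\label{impl}
\begin{aligned}
 x(p(t))\ge0\ &\Longrightarrow\ g(p(Ct))\ge0,\\
 g(p(t))\ge0\ &\Longrightarrow\ x(p(Ct))\ge0 .
\end{aligned}
\end{equation}

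We use the following theorem of Jogdeo and Samuels \cite[Section~3]{JS}: \emph{if
$\E S_p$ equals an integer $k$, then $\PP\{S_p\ge k\}\ge1/2$.} For $1\le k\le n$ it
gives
\begin{equation}\label{js}
 x(p)>1/2\ \Longrightarrow\ g(p)>0 .
\end{equation}
Indeed, the polynomial $\lambda\mapsto g(\lambda p)$ is non-decreasing on $[0,1]$,
equals $-1/2$ at $0$, and is non-negative at $k/\E S_p<1$. Being non-constant, it is
strictly increasing.

\begin{rem}
Besides \eqref{equiv}, the paper \cite{LT} gives deviation inequalities. For these,
\eqref{odds} is necessary, for an elementary reason. Suppose that for every i.i.d.\
sample from $F$, each order statistic $Y$ lies in some interval $[q/C,Cq]$ with
probability at least $4/5$. Then the events $\{Y\le t\}$ and $\{Y>C^2t\}$ cannot both
have probability greater than $1/5$. Put $u=F(t)$ and $v=\min\{u,1-u\}$, and assume
that $F(C^2t)<u+v/10$. Take a sample of size $\lfloor1/(2v)\rfloor$, and let $Y$ be its
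minimum if $u\le1/2$ and its maximum otherwise. Both events then have probability at
least $1-e^{-9/40}>1/5$. Hence $F(C^2t)\ge u+u(1-u)/10$, so the odds grow by a factor
of at least $1.1$, and \eqref{odds} holds with $K=C^{16}$.
\end{rem}

\section{Main results}

In this section we prove the classification announced in the introduction.

\begin{theo}\label{main}
Let $K>1$.
\begin{itemize}
\item[\rm(a)] For every $b\in B$ there is $\eta_b>0$, depending only on $b$, such that
for all $c>0$ the class $\cF(cw_b,K)$ is $K^L$-admissible with
$L=\lceil1/(c\eta_b)\rceil$.
\item[\rm(b)] Let $0\le w\le w_*$ be a Lipschitz function on $[0,1]$ which is monotone
in a left and in a right neighbourhood of $1/2$. Then $\cF(w,K)$ is admissible if and
only if $w\ge cw_b$ for some $c>0$ and $b\in B$.
\end{itemize}
\end{theo}

The necessity in (b) comes from a statement about more general classes. Put
$\beta_n:=1/(n+1/6)$ and
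$$
 U_\varepsilon:=\bigl\{u\in[0,1]:\ |2u-1|\ge\varepsilon\ \mbox{ or }\
 |2u-1|\in\{\beta_2,\beta_4,\beta_6,\dots\}\bigr\}.
$$

\begin{theo}\label{nec}
Let $\cF$ be a $C$-admissible, dilation invariant class. Assume that it contains a cdf
$H$ with $H(0)=0$ and $0<H(t)<1$ for all $t>0$. Then at least one of the following
holds.
\begin{itemize}
\item[\rm(i)] $\cF\subset\cF(cw_b,C)$ for some $c>0$ and some finite $b\in B$.
\item[\rm(ii)] For every $\varepsilon>0$ there is $c>0$ such that
$F(Ct)\ge F(t)+c\,w_\infty(F(t))$ whenever $F\in\cF$, $t>0$ and
$F(t)\in U_\varepsilon$.
\end{itemize}
\end{theo}

We do not claim that (ii) is sufficient. Thus classes that behave irregularly
arbitrarily close to the level $1/2$ are not fully classified here.

\begin{cor}\label{cens}
Let $K>1$ and $a\in(0,1)$. The class of all cdf's of the form $G$ or $a+(1-a)G$ on
$[0,\infty)$, where $G$ satisfies \eqref{odds}, is admissible if and only if
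$|2a-1|=1/b$ for some $b\in B$.
\end{cor}

We need four auxiliary statements on Bernoulli sums. The first two use standard
arguments.

\begin{lem}\label{deriv}
For all $p$ and $i\ne j$ we have $0\le\partial_ig(p)\le C_0/s(p)$ and
$|\partial_i\partial_jg(p)|\le C_0/s(p)$. If $|g(p)|\le1/4$, then also
$\partial_ig(p)\ge1/(48\,s(p))$.
\end{lem}

\begin{proof}
Let $S'$ be $S_p$ without its $i$-th summand, and let $S''$ be $S'$ without the $j$-th.
Then
$$
 \partial_ig=\PP\{S'=k-1\},\qquad
 \partial_i\partial_jg=\PP\{S''=k-2\}-\PP\{S''=k-1\}.
$$
Since $|1-u+ue^{\ii\theta}|^2=1-4u(1-u)\sin^2(\theta/2)$, we have
\begin{equation}\label{cf}
 |\E e^{\ii\theta S_p}|\le\exp(-2\sigma^2\theta^2/\pi^2),\qquad|\theta|\le\pi .
\end{equation}
By Fourier inversion every atom of $S_p$ has mass $O(1/s(p))$. The same bound holds for
$S'$ and $S''$, whose variances are at least $\sigma^2-1/2$.

If $|g|\le1/4$, then both $\{S'\ge k-1\}$ and $\{S'\le k-1\}$ have probability at least
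$1/4$. By Chebyshev's inequality, some set of at most $6\sigma+1$ integers carries at
least $8/9$ of the law of $S'$. So each of the two half-lines contains an atom of mass
at least $1/(8(6\sigma+1))$. By unimodality, the atom at $k-1$ is at least as heavy as
the lighter of these two.
\end{proof}

For binomial variables, the next lemma is the first term of Esseen's expansion; see
\cite[Remark~1.4]{J}.

\begin{lem}\label{skew}
If $n$, $k$ and $p$ vary so that $\sigma(p)\to\infty$ and $x(p)$ stays bounded, then
$$\sqrt{2\pi}\,\sigma(p)\,g(p)=x(p)-\gamma(p)+o(1).$$
\end{lem}

\begin{proof}
Let $f(\theta):=\E\exp(\ii\theta(S_p-k+1/2))$. For an integer $j$, the integral of
$\sin((j+1/2)\theta)/\sin(\theta/2)$ over $[0,\pi]$ is $\pi\operatorname{sgn}(j+1/2)$.
Hence
$$
 g=\frac1{2\pi}\int_0^\pi\frac{\operatorname{Im}f(\theta)}{\sin(\theta/2)}\,d\theta .
$$
On a small fixed complex disc, the logarithm of the characteristic function of a
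centered Bernoulli variable with parameter $u$ is analytic and is $O(u(1-u))$. By
Cauchy's estimates there is an absolute $\theta_0>0$ such that
$$
 \log f(\theta)=\ii x\theta-\sigma^2\theta^2/2-\ii\gamma\sigma^2\theta^3
 +O(\sigma^2\theta^4),\qquad0\le\theta\le\theta_0 .
$$
By \eqref{cf}, the range $\theta>\theta_0$ contributes $o(1/\sigma)$ to $g$. In the
remaining range substitute $\theta=z/\sigma$, and recall that $|\gamma|\le1/6$. For
fixed $z$, the integrand in the resulting formula for $\sigma g$ equals
$$\pi^{-1}e^{-z^2/2}(x-\gamma z^2)+o(1).$$
It is $O((1+z^2)e^{-2z^2/\pi^2})$ throughout the range, by \eqref{cf} and because
$\operatorname{Im}\log f=O(\theta+\sigma^2\theta^3)$. Dominated convergence gives the
result.
\end{proof}

The third lemma is exact. For $d'=0$, its part (b) is essentially a bound of Kaas and
Buhrman \cite{KB}. The proof compares a law with its mirror image, as in the usual
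proof of the mode--median--mean inequality \cite{GM}.

\begin{lem}\label{signs}
Let $\beta\in(0,1)$ and let $d,d'\ge0$ be integers. Let $T$ be a sum of independent
$\pm1$ variables, of which $d+d'$ have mean $\beta$ and $d'$ have mean $-\beta$. Let
$\ell$ be an integer with $\ell-d$ odd.
\begin{itemize}
\item[\rm(a)] If $\ell<d\beta$, then $\PP\{T>\ell\}>1/2$.
\item[\rm(b)] If $\ell\ge(d+1)\beta$, then $\PP\{T>\ell\}<1/2$.
\end{itemize}
\end{lem}

\begin{proof}
Write $T=T_0+Z$, where $T_0$ is the sum of $d$ of the variables with mean $\beta$.
Then $Z$ is symmetric and unimodal on $2\Z$. For odd $j\ge1$ put
$$
 \nu_j:=\PP\{T_0=\ell+j\}-\PP\{T_0=\ell-j\},\qquad h_j:=\PP\{|Z|<j\}>0 .
$$
The ratio $h_j/j$ is the average mass of the $j$ central points of $2\Z$, so it is
non-increasing. Moreover,
\begin{equation}\label{nu}
 2\,\PP\{T>\ell\}-1=\sum_j\nu_jh_j,\qquad\sum_jj\nu_j=d\beta-\ell .
\end{equation}

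We claim that there is an odd $j_0$ such that $\nu_j\ge0$ for $j<j_0$ and $\nu_j\le0$
for $j\ge j_0$, and that one may take $j_0=1$ in case (b). If $\ell\le0$, then all
$\nu_j\ge0$, since $|\ell+j|\le|\ell-j|$ and $\beta>0$, and any large $j_0$ will do. If
$\ell>d$, then all $\nu_j\le0$.

Now let $0<\ell<d$, and put $D:=d+1$ and $R:=(1+\beta)/(1-\beta)$. For odd
$j\le d-\ell$, the formula for binomial probabilities gives
$$
 \rho_j:=\frac{\PP\{T_0=\ell+j\}}{\PP\{T_0=\ell-j\}}
 =\sqrt{\psi(0)}\;\psi(2)\,\psi(4)\cdots\psi(j-1),
$$
where
$$
 \psi(i):=R^2\,\frac{(D-\ell)^2-i^2}{(D+\ell)^2-i^2}.
$$
The function $\psi$ decreases on $[0,D-\ell]$. Hence, once $\rho_j\le1$, all later
ratios are at most $1$. For $j>d-\ell$ we clearly have $\nu_j\le0$. Finally,
$\rho_1=R(D-\ell)/(D+\ell)$ is at most $1$ exactly when $\ell\ge D\beta$. This proves
the claim.

In case (a) we obtain $\sum_j\nu_jh_j\ge(h_{j_0}/j_0)\sum_jj\nu_j>0$. In case (b) all
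$\nu_j\le0$, and by \eqref{nu} they do not all vanish.
\end{proof}

To apply the lemma to $p\in[0,1]^m$, we take $T=2S_p-m$ and $\ell=2k-1-m$. Then
$$g(p)=\PP\{T>\ell\}-1/2,\qquad 2x(p)=\E T-\ell .$$
The last lemma is the main step towards Theorem~\ref{main}(a).

\begin{lem}\label{key}
For every $b\in B$ there is $\eta=\eta_b>0$ with the following property. Let
$1\le k\le n$ and $r,p\in[0,1]^n$ satisfy
$$
 r\le p,\qquad x(r)\ge0,\qquad W:=\sum_iw_b(r_i)\le\eta\,x(p).
$$
Then $g(p)\ge0$, and the inequality is strict if $x(p)>0$.
\end{lem}

\begin{proof}
By \eqref{js} we may assume that $x(p)\le1/2$. Then $W\le\eta$ and $0\le x(r)\le1/2$.

\smallskip
\emph{The case of finite $b$.} Let $\beta=1/b$, and let $E:=\{0,(1\pm\beta)/2,1\}$ be
the zero set of $w_b$. We first consider a vector $v$ with coordinates in $E$ and an
arbitrary integer $k$. We claim that $2b\,x(v)$ is an odd integer and that $g(v)$ has
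the same sign as $x(v)$.

Coordinates equal to $0$ or $1$ can be deleted, with a corresponding change of $k$.
After a reflection, if necessary, we are in the setting of Lemma~\ref{signs}. The
number $2b\,x(v)=d-b\ell$ is odd, since $b$ and $d-\ell$ are odd. If it is positive,
then part (a) of that lemma applies. If it is negative, then $d+1\le b\ell$, and part
(b) applies. This proves the claim.

Next we show that
$$
 \kappa:=\inf\bigl\{s(v)g(v):\ v\mbox{ has coordinates in }E,\ 0<x(v)\le1\bigr\}>0,
$$
where the dimension and $k$ are arbitrary. If the number of coordinates different from
$0$ and $1$ is bounded, only finitely many values occur, and all are positive. If this
number tends to infinity, then Lemma~\ref{skew} applies, and
$x(v)-\gamma(v)\ge\frac1{2b}-\frac1{6b}$. So $\kappa>0$.

The zeros of $w_b$ are simple, so $\operatorname{dist}(u,E)\le Aw_b(u)$ for some
$A=A(b)$. Round $r$ to a vector $v\in E^n$ with $\|r-v\|_1\le A\eta$. If
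$A\eta<1/(2b)$, then $-1/(2b)<x(v)\le1$, and so $x(v)>0$ by the claim. By
Lemma~\ref{deriv},
$$s(v)g(p)\ge s(v)g(r)\ge\kappa-C_1A\eta,$$
which is positive for small $\eta$.

\smallskip
\emph{The case $b=\infty$.} If $x(p)=0$, then $r=p$ has coordinates in $\{0,1/2,1\}$.
Thus $S_p$ is symmetric about $k-1/2$, and $g(p)=0$. Assume now that $x(p)>0$ and,
aiming at a contradiction, that $g(p)\le0$. Then $g(r)\le0$. Put $s:=s(r)$. For small
$\eta$ we will prove that
\begin{equation}\label{base}
 s\,g(r)\ge c_1x(r)-C_2W .
\end{equation}
For all vectors below, $\sigma^2$ differs from $\sigma^2(r)$ by a bounded amount. So
Lemma~\ref{deriv} may be used with this fixed $s$, at the cost of changing constants.

Round each coordinate of $r$ outside $[1/4,3/4]$ to the nearer of $0$ and $1$. This
moves $r$ by at most $6W$ in $\ell_1$. Delete these coordinates and adjust $k$. The
remaining ones have the form $(1+y_i)/2$, $i\le m$, with $\sum_iy_i^2\le6W$.

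Next we make them equal, changing two at a time as in Hoeffding \cite{Ho}. Take one
coordinate above the average and one below it, and move them towards each other, with
their sum fixed, until one reaches the average. Such a step changes $g$ by
$\partial_i\partial_jg$ times the increase of their product. That increase is half the
decrease of the sum of their squares. Over all steps, the sum of squares of the
coordinates decreases, and $\sigma^2$ increases, by at most $\frac14\sum_iy_i^2$. We
arrive at a vector $v$ with $m$ equal coordinates $(1+y)/2$ such that
\begin{equation}\label{red}
 my^2\le6W,\qquad|x(v)-x(r)|\le6W,\qquad s\,|g(v)-g(r)|\le C_3W .
\end{equation}
For small $\eta$ this gives $g(v)\le1/4$ and $-1/4\le x(v)\le1$. In particular, the
adjusted $k$ satisfies $1\le k\le m$.

Let $v_0\in[0,1]^m$ be the vector with equal coordinates $(1+y_0)/2$ for which
$g(v_0)=0$. Put $\ell=2k-1-m$ and $x_0:=x(v_0)=(my_0-\ell)/2$. If $\ell>0$, then
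Lemma~\ref{signs} with $d=m$, $d'=0$ shows that $\ell/(m+1)<y_0\le\ell/m$. If $\ell=0$,
then $y_0=0$. By reflection, in all cases $x_0$ lies between $0$ and
$-\ell/(2(m+1))$. In particular $|x_0|\le1/2$. We claim that
$$x_0\le8my^2+\tfrac23\max\{x(v),0\}.$$
Only $\ell\le-1$ needs checking. If $m|y|\ge|\ell|/4$, then
$x_0\le\ell^2/(2m)\le8my^2$. Otherwise $2x(v)=my+|\ell|\ge3|\ell|/4$, and
$x_0\le|\ell|/4\le2x(v)/3$. Together with \eqref{red}, the claim yields
$$x(v)-x_0\ge x(r)/3-58W .$$

Now integrate the bounds of Lemma~\ref{deriv} along the segment from $v_0$ to $v$,
which has $\ell_1$-length $|x(v)-x_0|\le2$. If $x(v)\ge x_0$, then $0\le g\le1/4$ on the
segment, and $s\,g(v)\ge c_2(x(v)-x_0)$. Otherwise $s\,g(v)\ge C_4(x(v)-x_0)$. We may
take $c_2\le C_4$, and then in both cases $s\,g(v)\ge c_2x(r)/3-58C_4W$. By
\eqref{red}, this proves \eqref{base}.

Return to the original $n$ and $k$. For small $\eta$, \eqref{base} shows that
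$-1/4\le g\le0$ on the segment from $r$ to $p$, whose $\ell_1$-length is
$x(p)-x(r)\le1/2$. By Lemma~\ref{deriv} and \eqref{base},
$$
 s\,g(p)\ge c_1x(r)+c_3\bigl(x(p)-x(r)\bigr)-C_2\eta\,x(p).
$$
The right-hand side is positive for small $\eta$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}(a)]
Fix $t>0$ and $F_1,\dots,F_n\in\cF(cw_b,K)$, and put $p=p(t)$, $p'=p(K^Lt)$. For each
$i$ choose $0\le j<L$ with $F_i(K^{j+1}t)-F_i(K^jt)\le(p_i'-p_i)/L$, and set
$r_i:=F_i(K^jt)$. Then $p\le r\le p'$, and by \eqref{gauge}
$$
 \sum_iw_b(r_i)\le\frac{x(p')-x(p)}{cL}\le\eta_b\bigl(x(p')-x(p)\bigr).
$$
If $x(p)\ge0$, then Lemma~\ref{key}, applied to $r$ and $p'$, gives $g(p')\ge0$. If
$x(p')<0$, we apply it to the reflections of $r$ and $p$, using $w_b(1-u)=w_b(u)$, and
obtain $g(p)<0$. This is \eqref{impl} with $C=K^L$.
\end{proof}

We turn to the counterexamples.

\begin{proof}[\bf Proof of Theorem~\ref{nec}]
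Let
$$\Pi:=\bigl\{\bigl(F(t),\,F(Ct)-F(t)\bigr):\ F\in\cF,\ t>0\bigr\}.$$
By dilation invariance, every point of $\Pi$ is attained with $t=1$. Call $u\in(0,1)$ a
\emph{flat level} if $(u,0)$ belongs to the closure of $\Pi$.

\smallskip
\emph{Step 1. There is no sequence of finite lists $(p_i,\delta_i)_{i\le n}$ of points
of $\Pi$, and of integers $k$, along which
$$
 \sigma(p)\to\infty,\qquad\sum_i\delta_i\to0,\qquad\gamma(p)\to\gamma_*\ne0,\qquad
 x(p)\to x_*,
$$
with $x_*$ in the closed interval $J$ between $0$ and $\gamma_*$.}

Suppose there is one. Note that eventually $1\le k\le n$, since $\E S_p$ and
$n-\E S_p$ are at least $\sigma^2$. Choose $F_i\in\cF$ with $F_i(1)=p_i$ and
$F_i(C)=p_i+\delta_i$. Then both $x(p(1))$ and $x(p(C))$ tend to $x_*$.

Append the cdf $t\mapsto H(\lambda t)$ to every list. For small $\lambda$, this
increases the two limits by the small positive amounts $H(\lambda)$ and $H(C\lambda)$.
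For large $\lambda$, if we also replace $k$ by $k+1$, it decreases them by the small
positive amounts $1-H(\lambda)$ and $1-H(C\lambda)$. So we can fix $\lambda$ for which
both limits lie in the interior of $J$. At $t=1$ and at $t=C$ we still have
$\sigma\to\infty$ and $\gamma\to\gamma_*$. By Lemma~\ref{skew}, at both times $x$
eventually has the sign of $\gamma_*$ and $g$ has the opposite sign. This contradicts
\eqref{impl}.

\smallskip
\emph{Step 2. If some flat level differs from $1/2$, then there is an odd $b\ge3$ such
that all flat levels belong to $\{(1\pm1/b)/2\}$.}

Let $\Gamma$ be the closure in $\R/\Z$ of the set of finite sums of flat levels, with
repetitions allowed. It is a closed subsemigroup of the circle, hence a subgroup. Let
$u_*\ne1/2$ be any flat level, and put $\gamma_*=(1-2u_*)/6$. We claim that
$1/2+x_*\notin\Gamma$ for all $x_*\in J$.

Otherwise, take a sequence of lists of flat levels whose sums tend to $1/2+x_*$
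modulo~$1$. By Dirichlet's theorem, $Nu_*$ is arbitrarily close to an integer for
arbitrarily large $N$. So we may append $N_j$ copies of $u_*$ to the $j$-th list, with
$N_ju_*\to0$ modulo $1$, and with $N_j$ so large that $\sigma\to\infty$ and
$\gamma\to\gamma_*$. For suitable integers $k$ we then have $x\to x_*$. Finally, replace
each entry $u$ of each list by a point of $\Pi$ sufficiently close to $(u,0)$. This
contradicts Step~1.

Thus $\Gamma$ is a proper closed subgroup, so it is cyclic of some finite order $b>1$.
Since $1/2\notin\Gamma$, the number $b$ is odd and $1/2$ is not a flat level. Both
points $1/2\pm1/(2b)$ belong to $\Gamma$. Hence $|\gamma_*|<1/(2b)$, that is,
$|b-2bu_*|<3$. As $u_*\in\Gamma$, the number $b-2bu_*$ is an odd integer, and so it
equals $\pm1$.

\smallskip
\emph{Step 3. Let $u_*\in[0,1]\setminus\{1/2\}$ be rational. There is no sequence
$(u_j,\delta_j)\in\Pi$ with $0<|u_j-u_*|\to0$ and $\delta_j=o(|u_j-u_*|)$.}

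Suppose there is one. Put $\varepsilon_j=|u_j-u_*|$, and choose $N_j\to\infty$ with
$N_j\delta_j/\varepsilon_j\to0$. When $n$ runs through the multiples of the denominator
of $u_*$, the point $nu_j$ moves around $\R/\Z$ in equal steps of size
$O(\varepsilon_j)$. It makes a full turn each time $n\varepsilon_j$ grows by one. Hence
there are integers $n_j$ with
$$
 N_j\le n_j\varepsilon_j\le N_j+2,\qquad n_ju_j\to1/2\ \mbox{ modulo }1 .
$$
Take the list of $n_j$ copies of $(u_j,\delta_j)$. Then $n_j\delta_j\to0$,
$\gamma\to(1-2u_*)/6\ne0$, and $x\to0$ for suitable $k$. Moreover,
$\sigma^2=n_ju_j(1-u_j)\to\infty$; for $u_*\in\{0,1\}$ this follows from
$n_j\varepsilon_j\to\infty$. This contradicts Step~1.

\smallskip
\emph{Step 4. For all large even $n$, if $(u,\delta)\in\Pi$ and $|2u-1|=\beta_n$, then
$\delta\ge c_4/n^2$.}

Let $k=n/2+1$, and let all coordinates of $p$ equal $(1+\beta)/2$. Then
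$x(p)=(n\beta-1)/2$. Integrating the derivative of the binomial tail from $\beta=0$, we
get
$$
 g(p)=2^{-n-1}\binom n{n/2}
 \Bigl(n\int_0^\beta(1+y)(1-y^2)^{n/2-1}\,dy-1\Bigr).
$$
For $\beta=1/(n+1/4)$ the expression in the large parentheses equals
$$
 n\beta+\frac{n\beta^2}2-\frac{n^2\beta^3}6-1+O(n^{-2})=\frac1{12n}+O(n^{-2}).
$$
So, for large $n$, we have $x<0<g$ whenever $1/(n+1/4)\le\beta<1/n$.

Take $n$ copies of a cdf $F\in\cF$ with $F(1)=u$ and $F(C)=u+\delta$. If
$u=(1+\beta_n)/2$ and $2\delta<1/n-\beta_n$, then $g(p(1))>0>x(p(C))$. If
$u=(1-\beta_n)/2$ and $2\delta<\beta_n-1/(n+1/4)$, then by reflection
$x(p(1))>0>g(p(C))$ for $k=n/2$. Both possibilities contradict \eqref{impl}, and both
thresholds for $\delta$ are of order $n^{-2}$.

\smallskip
\emph{Conclusion.} Suppose that there is a flat level other than $1/2$, and take $b$
from Step~2. If (i) fails, there are $(u_j,\delta_j)\in\Pi$ with
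$\delta_j<w_b(u_j)/j$, and we may assume that $u_j\to u_*$. Then $u_*$ is $0$, $1$ or a
flat level. Thus it is a zero of $w_b$, and so it is rational and different from $1/2$.
Since $0<w_b(u_j)=O(|u_j-u_*|)$, this contradicts Step~3.

If there is no flat level other than $1/2$, the same argument gives the inequality in
(ii) on each set $\{|2u-1|\ge\varepsilon\}$. Together with Step~4, this proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}(b)]
Sufficiency follows from part (a). Conversely, suppose that $\cF(w,K)$ is
$C$-admissible. Increasing $C$, we may assume that $C=K^N$ with an integer $N\ge1$.
Since $w\le w_*$, the class contains $H(t)=t^\alpha/(1+t^\alpha)$ with
$\alpha=1/\log_2K$. So Theorem~\ref{nec} applies.

Given $u\in[0,1]$, put $u_0=u$ and $u_{j+1}=u_j+w(u_j)\in[0,1]$. Let $F=0$ on $[0,1)$,
$F=u_j$ on $[K^j,K^{j+1})$ for $0\le j\le N$, and $F=1$ on $[K^{N+1},\infty)$. As
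$w(0)=w(1)=0$, we have $F\in\cF(w,K)$. If $\Lambda$ is the Lipschitz constant of $w$,
then $w(u_{j+1})\le(1+\Lambda)w(u_j)$, and so
$$F(C)-F(1)\le N(1+\Lambda)^N\,w(u).$$
Therefore alternative (i) gives $w\ge cw_b$ for some $c>0$.

Alternative (ii) gives $w\ge c(\varepsilon)w_\infty$ on $U_\varepsilon$. Take
$\varepsilon=\beta_{n_0}$ with $n_0$ even and large. Each $u$ with
$0<|2u-1|<\varepsilon$ lies between two consecutive points $u',u''$ of $U_\varepsilon$
on the same side of $1/2$. The values of $w_\infty$ at these three points agree up to an
absolute factor, and $w(u)\ge\min\{w(u'),w(u'')\}$ by monotonicity. Hence
$w\ge cw_\infty$ on $[0,1]$ for some $c>0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cens}]
Let $|2a-1|=1/b$, so that $w_b(u)=4u(1-u)\,|u-a|\,|u-1+a|$. If $F=a+(1-a)G$ and
$u=F(t)$, then
$$
 F(Kt)-u\ge(1-a)\,w_*(G(t))\ge\tfrac12(u-a)(1-u)\ge\tfrac18\,w_b(u).
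$$
So the class is contained in $\cF(w_b/8,K)$, which is admissible.

Conversely, if the class is admissible, then Theorem~\ref{nec} applies, with $H$ as in
the previous proof. For $F=a+(1-a)H$ and $t\to0$ we have $F(t)\to a$ and
$F(Ct)-F(t)\to0$. Thus (i) forces $w_b(a)=0$, and (ii) forces $a=1/2$.
\end{proof}

\end{document}
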